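# A short proof of convergence and rates for the fixed point algorithm with extrapolation for Schatten p-quasi-norm regularization under the KŁ property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the fixed point algorithm with extrapolation (FPe) of Zhang and Peng, which minimizes the sum of a smooth convex loss and a Schatten p-quasi-norm penalty ($0<p<1$). We give a short, self-contained proof of their main result: if an associated potential has the Kurdyka-Łojasiewicz (KŁ) property, then the whole iterative sequence converges to a global stationary point, with the usual rates when a KŁ exponent is available. The stepsize satisfies $0<\mu L<1$, where $L$ is the Lipschitz constant of the gradient of the loss, and the extrapolation coefficients satisfy $\sup_k\beta_k<\sqrt{1-\mu L}/(1+\sqrt{1-\mu L})$. This range contains all parameters for which the original argument applies. The idea is to use the KŁ inequality at an auxiliary point that combines the new iterate with the old energy. Finite length then follows from one telescoping sum, and all the rates from one explicit scalar recursion.

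**Keywords.** Schatten p-quasi-norm, fixed point algorithm with extrapolation, Kurdyka-Łojasiewicz property, whole sequence convergence, convergence rate

**AMS subject classification.** 90C26, 90C30, 65K05

## 1 Introduction

A common way to recover a low-rank matrix from incomplete data is to replace the rank by $\|X\|_p^p:=\sum_i\sigma_i(X)^p$, where $0<p<1$ and the $\sigma_i(X)$ are the singular values of $X$. This leads to the problem

$$\min_{X\in\mathbb R^{m\times n}} f_\lambda(X):=\theta(X)+\lambda\|X\|_p^p. \tag{1.1}$$

Throughout, $\lambda>0$, and $\theta$ is convex, bounded below and differentiable with an $L$-Lipschitz gradient. Methods for problems of this type include iterative reweighting [10], fixed point continuation [13] and proximal linearization [18].

Zhang and Peng [19] added extrapolation to the method of [13]. Their main result [19, Theorems 3.6 and 3.7] gives convergence of the whole sequence, and its rate, under KŁ assumptions on

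$$\Phi_\rho(X,W):=f_\lambda(X)+\rho\|X-W\|_F^2,\qquad \rho>0. \tag{1.2}$$

Potentials of this form go back to Zavriev and Kostyuk [17].

We briefly review how such results are proved. Let $r_k\downarrow0$ be the gap between the energy at step $k$ and its limit, and let $\psi$ be the concave function in the KŁ inequality. A proximal step provides a subgradient at its *end* point. One therefore obtains

$$1\le C\psi'(r_{k+1})\sqrt{r_k-r_{k+1}}, \tag{1.3}$$

or a variant involving several steps. To telescope by concavity, however, one needs $\psi'(r_k)$. The existing proofs spend much of their effort on this mismatch.

- The proof in [19], which is close to [16], uses the uniformized KŁ lemma of [5] and absorbs the lagged terms by the arithmetic-geometric mean inequality. For the rates it derives a two-step recursion for the tail lengths. In the sublinear case it separates even and odd indices and refers to [2] for the last step.
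- The abstract theorem of Attouch, Bolte and Svaiter [3] and the inertial analyses [11, 12] use the same absorption. Johnstone and Moulin [7, Theorems 2 and 4] obtain rates for nonsmooth inertial methods from an implicit recursion. Its sublinear regime requires two cases, and a further argument transfers the rates to the iterates.
- For *smooth* objectives the mismatch can be avoided, and the simpler argument of Absil, Mahony and Andrews [1] applies. Khanh, Mordukhovich and Tran [9, Proposition 3.2] do this for momentum methods; see also [8]. They use the Lipschitz gradient of the whole objective, which (1.1) does not have.

The purpose of this paper is to remove the mismatch for the nonsmooth problem (1.1). The KŁ inequality holds on a whole neighborhood, so the second argument of $\Phi_\rho$ need not be an iterate. We choose $W^k$ so that $\Phi_\rho(X^{k+1},W^k)$ equals the energy *before* the step. The KŁ inequality at this point gives

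$$1\le C\psi'(r_k)\sqrt{r_k-r_{k+1}}. \tag{1.4}$$

Potentials with auxiliary variables are familiar, see for example [12, 15], but we have not seen this choice of evaluation point elsewhere. The passage from (1.4) to convergence and rates is the classical one for smooth descent methods [1, 4], and we write it out in full.

The contributions are the following. All results assume the parameter condition (3.4).

(i) We prove (1.4) and deduce every conclusion of [19, Theorems 3.6 and 3.7]. The proof needs no uniformization, no absorption of lagged terms and no lemma on implicit recursions. The KŁ property is assumed at one point only, for an arbitrary $\rho>0$.

(ii) We give direct proofs of subsequential convergence and rank invariance [19, Theorems 3.3 and 3.5]. They use neither the KŁ property nor the explicit thresholding formula.

(iii) We point out that the interval for $\rho$ printed in [19] is empty, and we check that (3.4) covers the hypothesis that the proofs there actually use.

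Section 2 fixes the notation, Section 3 contains the algorithm and all proofs, and Section 4 concludes. The algorithm is unchanged, so we refer to [19] for numerical experiments.

## 2 Notations and preliminaries

From now on $\|\cdot\|$ is the Frobenius norm, and $\partial h$ is the limiting subdifferential of $h$. The function $f_\lambda$ is continuous and bounded below. It is coercive because $\|X\|_p\ge\|X\|$.

We use two basic rules [14, Theorem 10.1 and Exercise 8.8]: a minimizer $X$ of $h$ satisfies $0\in\partial h(X)$, and $\partial(h+q)=\partial h+\nabla q$ when $q$ is continuously differentiable. By the second rule, $V\in\partial f_\lambda(X)$ implies $(V+2\rho(X-W),\,2\rho(W-X))\in\partial\Phi_\rho(X,W)$. Hence

$$\operatorname{dist}(0,\partial\Phi_\rho(X,W))\le\operatorname{dist}(0,\partial f_\lambda(X))+4\rho\|X-W\|. \tag{2.1}$$

For $\tau>0$, the matrix p-thresholding operator [13] assigns to $G$ the nonempty set

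$$H_\tau(G):=\operatorname*{Argmin}_X\ \|X\|_p^p+\frac1{2\tau}\|X-G\|^2. \tag{2.2}$$

**Definition 2.1** [19] *A matrix $X^*$ is a critical point of (1.1) if $0\in\partial f_\lambda(X^*)$. It is a global stationary point if $X^*\in H_{\lambda\mu}(X^*-\mu\nabla\theta(X^*))$ for some $\mu\in(0,1/L)$.*

**Definition 2.2** (KŁ property, see [3]) *A proper closed function $h$ has the KŁ property at $\bar Z\in\operatorname{dom}\partial h$ if there are $a\in(0,\infty]$, a neighborhood $\mathcal U$ of $\bar Z$, and a continuous concave $\psi:[0,a)\to\mathbb R_+$ with $\psi(0)=0$, of class $C^1$ with $\psi'>0$ on $(0,a)$, such that*

$$\psi'(h(Z)-h(\bar Z))\operatorname{dist}(0,\partial h(Z))\ge1\quad\text{if } Z\in\mathcal U \text{ and } 0<h(Z)-h(\bar Z)<a. \tag{2.3}$$

*If this holds at every point of $\operatorname{dom}\partial h$, then $h$ is a KŁ function.*

## 3 FPe algorithm for problem (1.1) and its convergence analysis

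We first recall the algorithm, then prove the results that need no KŁ assumption, and finally prove whole sequence convergence and the rates. As in the theorems of [19], $\lambda$ is fixed and the subproblems are solved exactly.

### 3.1 Scheme of the algorithm

Let

$$Q(X,Y):=\theta(Y)+\langle\nabla\theta(Y),X-Y\rangle+\frac1{2\mu}\|X-Y\|^2+\lambda\|X\|_p^p.$$

The assumptions on $\theta$ give $0\le\theta(X)-\theta(Y)-\langle\nabla\theta(Y),X-Y\rangle\le\frac L2\|X-Y\|^2$, that is,

$$f_\lambda(X)+\frac{1-\mu L}{2\mu}\|X-Y\|^2\le Q(X,Y)\le f_\lambda(X)+\frac1{2\mu}\|X-Y\|^2. \tag{3.1}$$

The function $Q(\cdot,Y)-f_\lambda$ is continuously differentiable, with gradient $\nabla\theta(Y)-\nabla\theta(X)+(X-Y)/\mu$ at $X$. The two rules of Section 2 therefore give

$$X\in\operatorname{Argmin}Q(\cdot,Y)\quad\Longrightarrow\quad\operatorname{dist}(0,\partial f_\lambda(X))\le\Big(L+\frac1\mu\Big)\|X-Y\|. \tag{3.2}$$

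**Algorithm 1** (FPe [19]). Start from $X^{-1}=X^0\in\mathbb R^{m\times n}$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
Y^k&=X^k+\beta_k(X^k-X^{k-1}),\\
X^{k+1}&\in\operatorname{Argmin}Q(\cdot,Y^k)=H_{\lambda\mu}\big(Y^k-\mu\nabla\theta(Y^k)\big).
\end{aligned}\tag{3.3}
$$

In the rest of the paper, $\{X^k\}$ is any sequence produced by Algorithm 1 under the **condition**

$$0<\mu L<1,\qquad \beta_k\ge0,\qquad \sup_k\beta_k<\beta^*:=\frac{\sqrt{1-\mu L}}{1+\sqrt{1-\mu L}}. \tag{3.4}$$

For $\beta\in[0,1)$, the inequality $\beta<\beta^*$ is equivalent to $\beta^2<(1-\mu L)(1-\beta)^2$.

**Remark 3.1** The conditions in [19, (3.7)–(3.8)] are $0<\alpha<1$, $0<\mu L<1$, $0<\beta_k\le\gamma$ and, with $\nu:=1-\mu L$,

$$\gamma^2\Big(1-\nu+\frac\nu\alpha\Big)<2\mu\rho\le\nu(1-\alpha). \tag{3.5}$$

The value of $\gamma$ printed there makes the two ends of (3.5) equal, so no $\rho$ is admissible. The proofs in [19] only need $\gamma$ to be some upper bound of $\{\beta_k\}$ satisfying (3.5). This hypothesis implies (3.4). Indeed, (3.5) forces $\gamma<1$ and

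$$\gamma^2<\nu\Big(1+\gamma^2-\alpha-\frac{\gamma^2}\alpha\Big)\le\nu(1-\gamma)^2.$$

The same computation shows that even the printed $\gamma$ is less than $\beta^*$ unless $\alpha=\beta^*$. The endpoint $\sup_k\beta_k=\beta^*$ is incompatible with (3.5), and we make no claim about it.

### 3.2 Global subsequential convergence of Algorithm 1

The first lemma is the usual sufficient decrease and subgradient estimate.

**Lemma 3.2** *There are $\omega,M>0$ such that the energy $E_k:=f_\lambda(X^k)+\omega\|X^k-X^{k-1}\|^2$ is non-increasing and, with $\delta_k:=\sqrt{E_k-E_{k+1}}$,*

$$\|X^{k+1}-X^k\|\le M\delta_k,\qquad \operatorname{dist}(0,\partial f_\lambda(X^{k+1}))\le M\delta_k\qquad(k\ge0). \tag{3.6}$$

*Proof* Put $\beta:=\sup_k\beta_k$, $d_k:=\|X^k-X^{k-1}\|$ and $e_k:=\|X^{k+1}-Y^k\|$. From $Q(X^{k+1},Y^k)\le Q(X^k,Y^k)$ and (3.1),

$$f_\lambda(X^k)-f_\lambda(X^{k+1})\ge\frac{1-\mu L}{2\mu}e_k^2-\frac{\beta^2}{2\mu}d_k^2.$$

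Also $d_{k+1}\le e_k+\beta d_k$, so $d_{k+1}^2\le e_k^2/(1-\beta)+\beta d_k^2$ by convexity of the square. Thus, for every $\omega>0$,

$$E_k-E_{k+1}\ge\Big(\omega(1-\beta)-\frac{\beta^2}{2\mu}\Big)d_k^2+\Big(\frac{1-\mu L}{2\mu}-\frac\omega{1-\beta}\Big)e_k^2.$$

By (3.4) we can choose $\omega$ with $\beta^2/(1-\beta)<2\mu\omega<(1-\mu L)(1-\beta)$. Both coefficients are then positive, so $d_k$ and $e_k$ are at most a fixed multiple of $\delta_k$. Now (3.6) follows from $d_{k+1}\le e_k+\beta d_k$ and (3.2). □

Since $f_\lambda$ is bounded below, $E_k$ has a finite limit $\Phi^*$. With $r_k:=E_k-\Phi^*$, we have

$$r_k\downarrow0,\qquad \delta_k^2=r_k-r_{k+1}\to0,\qquad \|X^{k+1}-X^k\|\to0. \tag{3.7}$$

**Theorem 3.3 (Global subsequential convergence)** *The sequence $\{X^k\}$ is bounded. Every accumulation point $X^*$ is a critical point and a global stationary point of (1.1), and $\Phi_\rho(X^*,X^*)=f_\lambda(X^*)=\Phi^*$ for all $\rho>0$.*

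*Proof* Boundedness follows from $f_\lambda(X^k)\le E_0$ and coercivity. Let $X^{k_i}\to X^*$. By (3.7), $f_\lambda(X^*)=\lim_iE_{k_i}=\Phi^*$, and both $Y^{k_i}$ and $X^{k_i+1}$ tend to $X^*$. Passing to the limit in $Q(X^{k_i+1},Y^{k_i})\le Q(X,Y^{k_i})$ for each $X$ shows that $X^*$ minimizes $Q(\cdot,X^*)$. So $X^*$ is a global stationary point. It is critical by (3.2), since $\partial f_\lambda(X^*)$ is closed. □

The next theorem is not needed in Section 3.3. Its proof uses the second-order lower bound argument of Chen, Xu and Ye [6].

**Theorem 3.4 (Rank invariance)** *There is an integer $r$ such that $\operatorname{rank}(X^k)=r$ for all large $k$, and every accumulation point of $\{X^k\}$ has rank $r$.*

*Proof* Let $X\in H_{\lambda\mu}(G)$ have a singular value $\sigma>0$. Replace $\sigma$ by $t>0$ in a singular value decomposition of $X$. The objective in (2.2) becomes $t^p+t^2/(2\lambda\mu)$ plus an affine function of $t$. Its second derivative is nonnegative at the minimizer $t=\sigma$, so

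$$\sigma\ge\sigma_0:=[\lambda\mu p(1-p)]^{1/(2-p)}.$$

This bound applies to every $X^k$ with $k\ge1$ and, by Theorem 3.3, to every accumulation point. Suppose two of these matrices satisfy $\operatorname{rank}A>\operatorname{rank}B$. Then the row space of $A$ contains a unit vector $v\in\ker B$, and $\|A-B\|\ge\|Av\|_2\ge\sigma_0$. So any two of them at distance less than $\sigma_0$ have the same rank. By (3.7) the rank of $X^k$ is eventually constant, and each accumulation point shares it. □

### 3.3 Global whole sequence convergence and convergence rate of Algorithm 1

This subsection uses the following assumption.

**(K)** For some $\rho>0$ and some accumulation point $X^*$ of $\{X^k\}$, the function $\Phi_\rho$ has the KŁ property at $(X^*,X^*)$, with data $a$, $\mathcal U$, $\psi$.

By Theorem 3.3, $0\in\partial\Phi_\rho(X^*,X^*)$. Hence (K) holds whenever $\Phi_\rho$ is a KŁ function, as assumed in [19]. No relation between $\rho$ and $\omega$ is required.

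The following lemma is the key step.

**Lemma 3.5** *Under (K), there are $C,\epsilon>0$ and $k_0$ such that $r_{k_0}<a$ and*

$$1\le C\psi'(r_k)\,\delta_k\qquad\text{whenever } k\ge k_0,\ \ r_k>0,\ \ \|X^k-X^*\|<\epsilon. \tag{3.8}$$

*Proof* By (3.6), the number $E_k-f_\lambda(X^{k+1})=\delta_k^2+\omega\|X^{k+1}-X^k\|^2$ lies in $[0,(1+\omega M^2)\delta_k^2]$. Take any matrix $W^k$ with

$$\rho\|X^{k+1}-W^k\|^2=E_k-f_\lambda(X^{k+1}).$$

With $C:=M+4\sqrt{\rho(1+\omega M^2)}$, it follows from (1.2), (2.1) and (3.6) that

$$\Phi_\rho(X^{k+1},W^k)-\Phi_\rho(X^*,X^*)=r_k,\qquad \operatorname{dist}(0,\partial\Phi_\rho(X^{k+1},W^k))\le C\delta_k.$$

By (3.7), the quantities $r_k$, $X^{k+1}-X^k$ and $W^k-X^k$ tend to zero. So for $\epsilon$ small and $k_0$ large we have $r_{k_0}<a$, and $(X^{k+1},W^k)\in\mathcal U$ whenever $k\ge k_0$ and $\|X^k-X^*\|<\epsilon$. Inequality (2.3) at this point gives (3.8). □

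**Theorem 3.6 (Global whole sequence convergence)** *Under (3.4) and (K):*

(i) $\operatorname{dist}(0,\partial\Phi_\rho(X^k,X^{k-1}))\to0$;

(ii) $\sum_{k\ge1}\|X^k-X^{k-1}\|<\infty$;

(iii) *$X^k\to X^*$, and $X^*$ is a critical point and a global stationary point of (1.1).*

*Proof* By (2.1) and (3.6), the distance in (i) is at most $(1+4\rho)M\delta_{k-1}$, which tends to zero.

If $r_k=0$ for some $k$, then $\delta_j=0$ for all $j\ge k$. By (3.6) the sequence is eventually equal to $X^*$, and (ii) and (iii) hold.

Now let $r_k>0$ for all $k$. Suppose $k\ge k_0$ and $\|X^k-X^*\|<\epsilon$. Multiplying (3.8) by $M\delta_k$ and using the concavity of $\psi$, we get

$$\|X^{k+1}-X^k\|\le M\delta_k\le MC\psi'(r_k)(r_k-r_{k+1})\le MC\big(\psi(r_k)-\psi(r_{k+1})\big). \tag{3.9}$$

For $k\ge k_0$ put $u_k:=\|X^k-X^*\|+MC\psi(r_k)$. By (3.9), $u_k<\epsilon$ implies $u_{k+1}\le u_k$. Moreover $\liminf_ku_k=0$, because $X^*$ is an accumulation point and $r_k\to0$. Hence $u_k\to0$, which proves (iii) in view of Theorem 3.3.

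Consequently (3.9) holds for all large $k$. Summing it gives, for all large $k$,

$$\|X^k-X^*\|\le\sum_{j\ge k}\|X^{j+1}-X^j\|\le MC\psi(r_k). \tag{3.10}$$

This proves (ii). □

**Theorem 3.7 (Convergence rate)** *Assume (3.4) and (K) with $\psi(s)=cs^{1-\vartheta}$, where $c>0$ and $\vartheta\in[0,1)$.*

(i) *If $\vartheta=0$, then $X^k=X^*$ for all large $k$.*

(ii) *If $\vartheta\in(0,\frac12]$, then $\|X^k-X^*\|=O(\eta^k)$ for some $\eta\in(0,1)$.*

(iii) *If $\vartheta\in(\frac12,1)$, then $\|X^k-X^*\|=O\big(k^{-\frac{1-\vartheta}{2\vartheta-1}}\big)$.*

*Proof* If some $r_k$ vanishes, the sequence is eventually equal to $X^*$ and all claims hold. Otherwise, since $X^k\to X^*$, we may square (3.8) for all large $k$. Together with (3.10), this gives

$$r_k-r_{k+1}\ge b\,r_k^{2\vartheta},\qquad \|X^k-X^*\|\le MCc\,r_k^{1-\vartheta}, \tag{3.11}$$

where $b:=(Cc(1-\vartheta))^{-2}$.

(i) The first inequality reads $r_k-r_{k+1}\ge b$, which contradicts (3.7). So some $r_k$ vanishes.

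(ii) Once $r_k\le1$, it gives $0<r_{k+1}\le(1-b)r_k$. The claim follows with $\eta=(1-b)^{1-\vartheta}$.

(iii) By the convexity of $t\mapsto t^{1-2\vartheta}$ on $(0,\infty)$, for all large $k$,

$$r_{k+1}^{1-2\vartheta}-r_k^{1-2\vartheta}\ge(2\vartheta-1)\,r_k^{-2\vartheta}(r_k-r_{k+1})\ge(2\vartheta-1)b.$$

Summing yields $r_k=O(k^{-1/(2\vartheta-1)})$, and the second inequality in (3.11) gives the claim. □

**Remark 3.8** Theorem 3.7 keeps the three cases of [19], but its hypothesis can only hold with $\vartheta\ge\frac12$. To see this, apply (2.3) at $(X^*,W)$ with $t=\|W-X^*\|>0$ small. Since $X^*$ is critical, (2.1) gives $1\le4c(1-\vartheta)\rho^{1-\vartheta}t^{1-2\vartheta}$, which fails as $t\downarrow0$ if $\vartheta<\frac12$. A related obstruction to small exponents appears in [4].

## 4 Conclusion

Under condition (3.4) and the KŁ property of $\Phi_\rho$ at $(X^*,X^*)$ for one accumulation point $X^*$, we proved Zhang and Peng's whole sequence convergence theorem for the FPe algorithm, and their rates when $\psi$ is a power function. The simplification comes from Lemma 3.5, where the free variable of $\Phi_\rho$ lifts the new iterate back to the previous energy level. After this step, the analysis of the nonsmooth extrapolated method is the same as that of smooth gradient descent.
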